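# A First-Derivative Proof of the Oracle Property for Doubly Regularized REML in Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly regularized restricted maximum likelihood (REML), due to Wang, Song and Zhu (2010), penalizes both the regression coefficients of a linear mixed-effects model and the Cholesky factor of its random-effects covariance. Its main theoretical guarantee is the oracle property. We give a short, self-contained proof of this property and of the accompanying results on existence and adaptive weights. One exact identity for the score replaces all second and third derivatives of the likelihood and all use of earlier REML theory. The only condition on the design is that the average Fisher information for the mean and covariance parameters has a positive definite limit. The proof also covers zero variance components, where the information in Cholesky coordinates is singular. Three points in the original statements need qualification, and examples show that none of these qualifications can be dropped.

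**Key Words:** Cholesky factor; oracle property; REML; score identity; singular information.

## 1 Introduction

Fitting a linear mixed-effects model (LMM) to clustered data requires two lists of covariates: those that enter the mean, and those whose effects vary among subjects. Wang, Song and Zhu (2010; WSZ below) choose both at once by adding two penalties to a restricted log-likelihood. Their main result, Theorem 3 of WSZ, is an oracle property. Absent effects are estimated as exactly zero, and the other estimates have the limit law they would have in the true submodel. Their Theorem 2 supplies a consistent local maximizer, and their Theorem 4 treats adaptive weights.

The technical core of their proof concerns the likelihood. They split it into the profiled REML function and two correction terms, quote Jiang (1996) for the first, and compute eighteen first and second derivatives of the other two. Third derivatives are bounded by assumption. Consistency, sparsity and normality then come from separate Taylor expansions.

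This scheme goes back to Fan and Li (2001). Bondell et al. (2010) and Ibrahim et al. (2011) obtained oracle results of the same kind for penalized full likelihoods in Cholesky coordinates. Lin et al. (2013) studied another REML-based procedure, and Li et al. (2018) developed double regularization in high dimensions. Müller et al. (2013) survey the area. Yoshida and Yoshida (2022) treated penalized variance components on the boundary by extending the Ibragimov–Khas'minskii theory. For unpenalized REML, see Cressie and Lahiri (1993) and Jiang (1996).

In this paper we differentiate the likelihood only once. After whitening, the data become a standard normal vector $\xi$, and a nearby parameter assigns it a mean $h$ and a covariance $I+H$. The score depends on the data through

$$(I+H)^{-1}(\xi-h)=\xi-(I+H)^{-1}(h+H\xi).$$

The length of $\xi$ grows with the sample, but $h+H\xi$ is bounded in probability and linear in the parameter. The last inverse can therefore be replaced by $I$, uniformly in the parameter. The REML correction is the trace of a small matrix of bounded rank. This linearizes the score, and all four parts of the oracle theorem follow from one equation.

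Several ingredients are borrowed. Linear covariance coordinates are classical (Anderson, 1973). Whitening and comparing operator and Frobenius norms is a standard device, used recently by Ekvall and Bottai (2025) for the score at the true parameter and by Cai et al. (2026) for a Gaussian likelihood ratio. Maximizing over a shrinking ball and comparing the score with the slope of the penalty follow Fan and Li (2001). The groupwise form of that comparison appears in Wang and Leng (2008). Our contribution is to obtain the uniform score expansion from the identity above, with no further regularity conditions.

Section 2 fixes the model and notation. Section 3 states the theorems and compares them with those of WSZ. Section 4 gives examples explaining where the statements differ, and Section 5 is a brief discussion. The proofs are in the Supplemental Material.

## 2 Method

### 2.1 Linear Mixed Model

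Let $(X_i,Z_i)$, $i\ge1$, be a fixed sequence of design matrices of sizes $m_i\times p$ and $m_i\times q$, with $p$ and $q$ fixed. We observe independent vectors

$$Y_i\sim N\big(X_i\beta,\ \sigma^2(I+Z_iDZ_i^T)\big),\qquad i=1,\dots,n.$$

Write $D=LL^T$, where $L$ is lower triangular with nonnegative diagonal and has rows $L_{(k)}$. The parameter is $\theta=(\beta,L,\sigma^2)$, with $\sigma^2>0$ and true value $\theta^*$. Triangular and symmetric matrices are identified with the vectors of their lower triangular entries. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.2 Doubly Regularized REML Estimation

Stack the responses and fixed-effects designs into $Y$ and $X$, and let $\Sigma$ be the block diagonal covariance matrix of $Y$. The modified log-likelihood of WSZ is

$$\ell_n=-\tfrac12\log\det\Sigma-\tfrac12\log\det(X^T\Sigma^{-1}X)-\tfrac12(Y-X\beta)^T\Sigma^{-1}(Y-X\beta).\tag{1}$$

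(The first determinant in their equation (7) has $\sigma^{-2}$ for $\sigma^2$. Their equations (4) and (12) show that this is a misprint.) The criterion to be maximized is

$$Q_n(\theta)=\frac1n\ell_n-\sum_{j=1}^pf_{nj}(|\beta_j|)-\sum_{k=2}^qg_{nk}(|L_{k1}|,\dots,|L_{kq}|).\tag{2}$$

The penalties are nonnegative, lower semicontinuous and zero at the origin. They may depend on the data.

### 2.3 Linear Coordinates

Put $\Psi=\sigma^2LL^T$ and $\phi(\theta)=(\beta,\Psi,\sigma^2)$. For any $v=(b,F,t)$ in the vector space containing $\phi$, let $\Sigma(v)$ be block diagonal with blocks $tI+Z_iFZ_i^T$. Then $\Sigma=\Sigma(\phi)$. When $X$ has rank $p$, (1) is a smooth function of $\phi$ wherever $\Sigma(\phi)$ is positive definite, even if $\Psi$ is not.

With $\phi^*=\phi(\theta^*)$ and $\Sigma_*=\Sigma(\phi^*)$, define

$$h_v=n^{-1/2}\,\Sigma_*^{-1/2}Xb,\qquad H_v=n^{-1/2}\,\Sigma_*^{-1/2}\Sigma(v)\Sigma_*^{-1/2}.$$

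Both are linear in $v$. The average Fisher information for $\phi$ is the symmetric matrix $\mathcal I_n$ given by

$$v^T\mathcal I_nv=|h_v|^2+\tfrac12\operatorname{tr}H_v^2.\tag{3}$$

## 3 Asymptotic Theory

### 3.1 Main Results

We make one assumption on the design.

**Condition I.** $\mathcal I_n$ converges to a positive definite matrix $\mathcal I$.

Let $\mathcal A$ and $\mathcal B$ index the nonzero and zero entries of $\beta^*$. As in the proofs of WSZ, the random effects that are present are listed first. Thus the first $s\ge1$ rows of $L^*$ have positive diagonal entries, and the other rows vanish. Let $\mathcal C$ and $\mathcal D$ index the entries in these two groups of rows, and let $\mathcal E$ consist of $\mathcal C$ and the coordinate $\sigma^2$.

Let $J(\theta)$ be the Jacobian of $\phi$. The limiting information for $\theta$ is

$$\Gamma=J(\theta^*)^T\,\mathcal I\,J(\theta^*).$$

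By (3), it has no cross terms between $\beta$ and $(L,\sigma^2)$. Its blocks $\Gamma_{\mathcal{AA}}$ and $\Gamma_{\mathcal{EE}}$ are positive definite, the latter because Cholesky factorization of positive definite $s\times s$ matrices is a diffeomorphism. The whole of $\Gamma$ is singular when $s<q$, since $\Psi_{qq}=\sigma^2|L_{(q)}|^2$ then has zero gradient at $\theta^*$. This kind of singularity is well known (Ekvall and Bottai, 2022; Guédon et al., 2024).

Two quantities measure the penalties on the nonzero parameters. For $M>0$:

- $\alpha_n(M)$ is $\sqrt n$ times the largest Lipschitz constant of the terms $f_{nj}(|\beta_j|)$, $j\in\mathcal A$, on $|\beta_j-\beta_j^*|\le M/\sqrt n$.
- $\gamma_n(M)$ is $\sqrt n$ times the largest Lipschitz constant of the terms $g_{nk}(|L_{k1}|,\dots,|L_{kq}|)$, $2\le k\le s$, on $|L_{(k)}-L_{(k)}^*|\le M/\sqrt n$.

A *local maximizer* means an estimator that locally maximizes $Q_n$ with probability tending to one.

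**Theorem 1 (existence).** *Assume Condition I. Suppose there is $C_n=O_p(1)$ such that $\alpha_n(M)+\gamma_n(M)\le C_n+o_p(1)$ for every fixed $M$. Then there is a local maximizer $\hat\theta$ for which $\hat\beta$, $\hat D$, $\hat\sigma^2$ and the first $s$ columns of $\hat L$ are $\sqrt n$-consistent. In particular, if $\Gamma$ is positive definite, then $|\hat\theta-\theta^*|=O_p(n^{-1/2})$.*

The next result is the main theorem. In (a) and (b), the derivative may be read as $+\infty$ when the coordinate in question is zero.

**Theorem 2 (oracle property).** *Assume Condition I, and let $\hat\theta$ be any $\sqrt n$-consistent local maximizer of (2).*

*(a) If $j\in\mathcal B$ and $\sqrt n\,f_{nj}'(|\hat\beta_j|)\xrightarrow{p}\infty$, then $\Pr(\hat\beta_j=0)\to1$.*

*(b) If $(k,j)\in\mathcal D$ and $\sqrt n\,\partial_jg_{nk}(|\hat L_{k1}|,\dots,|\hat L_{kq}|)\xrightarrow{p}\infty$, then $\Pr(\hat L_{kj}=0)\to1$.*

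*(c) If $\Pr(\hat\beta_{\mathcal B}=0)\to1$ and $\alpha_n(M)=o_p(1)$ for every $M$, then*

$$\sqrt n(\hat\beta_{\mathcal A}-\beta_{\mathcal A}^*)\xrightarrow{d}N\big(0,(\Gamma_{\mathcal{AA}})^{-1}\big).$$

*(d) If $\Pr(\hat L_{\mathcal D}=0)\to1$ and $\gamma_n(M)=o_p(1)$ for every $M$, then*

$$\sqrt n\big(\hat L_{\mathcal C}-L_{\mathcal C}^*,\ \hat\sigma^2-\sigma_*^2\big)\xrightarrow{d}N\big(0,(\Gamma_{\mathcal{EE}})^{-1}\big).$$

### 3.2 Lasso Penalties and Adaptive Weights

Now take

$$f_{nj}=\lambda_{1n}w_{nj}^\beta|\beta_j|,\qquad g_{nk}=\lambda_{2n}w_{nk}^L|L_{(k)}|,\tag{4}$$

with nonnegative, possibly random weights, as in the adaptive lasso of Zou (2006). Consider the numbers $\sqrt n\lambda_{1n}w_{nj}^\beta$ and $\sqrt n\lambda_{2n}w_{nk}^L$. Let $\omega_n^{\max}$ be the largest of those with $j\in\mathcal A$ or $2\le k\le s$. Let $\omega_n^{\min}$ be the smallest of those with $j\in\mathcal B$ or $k>s$.

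**Theorem 3 (adaptive weights).** *Assume Condition I, $\omega_n^{\max}=O_p(1)$ and $\omega_n^{\min}\xrightarrow{p}\infty$. Then there is a $\sqrt n$-consistent local maximizer $\hat\theta$ with $\Pr(\hat\beta_{\mathcal B}=0,\ \hat L_{\mathcal D}=0)\to1$. If $\omega_n^{\max}=o_p(1)$, it also has the limit laws in Theorem 2(c) and (d).*

For example, take $\lambda_{1n}=\lambda_{2n}=1/(\sqrt n\log n)$. Let the weights be negative powers of $|\tilde\beta_j|$ and $|\tilde L_{(k)}|$, where the pilot estimates are $n^\tau$-consistent for some $\tau>0$. Then $\omega_n^{\max}=O_p(1/\log n)$ and $1/\omega_n^{\min}=O_p(n^{-c}\log n)$ for some $c>0$. This gives Corollary 2 of WSZ. For unit weights we have the following.

**Corollary 1.** *Assume Condition I, and take (4) with unit weights and $\lambda_{1n},\lambda_{2n}=O(n^{-1/2})$. If $\Gamma$ is positive definite, or if $n^{3/4}\lambda_{2n}\to\infty$, there is a $\sqrt n$-consistent local maximizer.*

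### 3.3 Relation to the Original Statements

Theorems 1–3 correspond to Theorems 2–4 of WSZ. Their regularity conditions include a positive definite limiting information for $\theta$ (see their Lemma 2). This forces $s=q$ and implies Condition I. Their conditions A2 and A3 are not needed.

It makes no difference that WSZ compute the covariance information from the restricted likelihood. Doing so compresses $H_v$ to a subspace of codimension $p$, which changes $\operatorname{tr}H_v^2$ by at most $2p\|H_v\|^2$. When $s=q$ this is $O(1/n)$, because $\pm\Sigma(v)$ is bounded by a constant multiple of $\Sigma_*$.

Three points need qualification.

1. *The rate for $L$.* Theorem 1 and Corollary 1 give the rate claimed by WSZ whenever their information assumption holds. If it is dropped, the rate can fail for the last $q-s$ columns of $L$ (Example 1). It always holds in Theorem 3.

2. *The covariance in (d).* The matrix $I_{\mathcal C}$ of WSZ must mean the information for $L_{\mathcal C}$ with $\sigma^2$ unknown, namely $\Gamma_{\mathcal{CC}}-\Gamma_{\mathcal C\sigma^2}\Gamma_{\sigma^2\mathcal C}/\Gamma_{\sigma^2\sigma^2}$. Their limit law is then a marginal of ours. With $I_{\mathcal C}=\Gamma_{\mathcal{CC}}$ it is false (Example 2).

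3. *The penalty derivatives.* WSZ use bounds $a_n,c_n$ on first derivatives and $b_n,d_n$ on second derivatives at the true value. Their Taylor remainders require $b_n,d_n$ to bound the absolute second derivatives on each ball of radius $M/\sqrt n$, for large $n$. On that reading the mean value theorem gives
$$\alpha_n(M)\le\sqrt n\,a_n+Mb_n,\qquad\gamma_n(M)\le q(\sqrt n\,c_n+Md_n),$$
so their hypotheses imply ours. Bounds at the true value alone do not suffice (Example 3).

Our ordering convention is not used in Theorem 2(a)–(c). Part (d) presupposes it: if a zero row precedes a nonzero row, then $\mathcal C$ has more than $s(s+1)/2$ elements and $\Gamma_{\mathcal{CC}}$ is singular. For the penalties (4), which depend on $L$ only through $D$, it is a relabeling of the random effects.

## 4 Examples

In each example $p=1$, $\beta^*=\sigma_*^2=1$, and all subjects have the same design. Condition I holds because $\mathcal I_n$ is constant and $v\mapsto(h_v,H_v)$ is injective. Examples 1 and 3 are verified in the Supplemental Material.

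- **Example 1.** Let $X_i\ne0$, let $Z_i$ be a $3\times2$ matrix of rank two, and let $L^*=\operatorname{diag}(1,0)$. With zero penalties, no local maximizer is $\sqrt n$-consistent for $\theta^*$. Slow rates of this kind are familiar under singular information (Rotnitzky et al., 2000).

- **Example 2.** Let $X_i=(1,-1)^T$, $Z_i=(1,1)^T$ and $L^*=1$, with zero penalties. The covariance of $Y_i$ has fixed eigenvectors and eigenvalues $\sigma^2(1+2L^2)$ and $\sigma^2$. Hence
$$\Gamma_{\mathcal{AA}}=2,\qquad\Gamma_{\mathcal{EE}}=\begin{pmatrix}8/9&2/3\\2/3&1\end{pmatrix}.$$
The limit law of $\sqrt n(\hat L-1)$ has variance $9/4$, whereas $1/\Gamma_{\mathcal{CC}}=9/8$.

- **Example 3.** In the model of Example 2, let $f_{n1}'(t)=n^{-1/2}\chi(n(t-1))$. Here $\chi$ is smooth and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. This penalty is convex, and its first two derivatives vanish at $\beta^*$. A $\sqrt n$-consistent local maximizer exists, but the limit law in (c) fails.

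## 5 Discussion

The proof uses no Hessian and no preliminary estimator of $\beta$. Its probabilistic tools are Chebyshev's inequality, one Gaussian integral and basic facts about convergence in distribution. Absent random effects cause no difficulty, because the likelihood is expanded in $\phi$, where the information stays nonsingular.

The proof of Theorem 3 also avoids a gap. WSZ assert that $\hat L_{kj}/|\hat L_{(k)}|$ tends to a positive constant for an absent effect, which does not follow from consistency. Differentiating along the whole row removes this ratio.

The fixed sequence of independent subjects is used only to show that $\|H_v\|\to0$. The results therefore hold for designs that change with $n$, provided this limit and Condition I hold. The limit is automatic when $D^*$ is nonsingular. We do not treat growing $p$ or $q$.

## Supplemental Material

All we need to know about the likelihood is the following lemma.

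**Lemma 1.** *Let $S_n(u)$ be the gradient of $u\mapsto\ell_n(\phi^*+u/\sqrt n)$. Under Condition I there are random vectors $W_n\xrightarrow{d}N(0,\mathcal I)$ such that, for every $M$,*

$$\sup_{|u|\le M}\big|S_n(u)-W_n+\mathcal Iu\big|=o_p(1).\tag{5}$$

**Proof.** Let $\xi=\Sigma_*^{-1/2}(Y-X\beta^*)\sim N(0,I)$. Define $y_v$ and $W_n$ by

$$y_v=h_v+H_v\xi,\qquad v^TW_n=h_v^T\xi+\tfrac12\big(\xi^TH_v\xi-\operatorname{tr}H_v\big).$$

*Orders of magnitude.* Fix $v$, and let $t_i$ be the squared Frobenius norm of the $i$th block of $\sqrt nH_v$. It does not depend on $n$. Condition I, applied with the $\beta$-part of $v$ set to zero, shows that $n^{-1}\sum_{i\le n}t_i$ converges. Hence $t_n/n\to0$, and so

$$\|H_v\|^2\le\max_{i\le n}t_i/n\to0.$$

By (3), $|h_v|$ and $\|H_v\|_F$ are bounded. Therefore

$$E|y_v|^2=|h_v|^2+\operatorname{tr}H_v^2=O(1),\qquad\operatorname{Var}|y_v|^2=4|H_vh_v|^2+2\operatorname{tr}H_v^4\to0.$$

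Chebyshev's inequality and polarization give

$$y_v^Ty_u-\tfrac12\operatorname{tr}(H_vH_u)=v^T\mathcal Iu+o_p(1).\tag{6}$$

Since $H_v$ and $y_v$ are linear in a vector of fixed dimension, (6) and the bounds $\|H_v\|=o(1)$, $\|H_v\|_F=O(1)$, $|y_v|=O_p(1)$ hold uniformly for bounded $u$ and $v$.

*The score.* Put $R=(I+H_u)^{-1}$ and $\tilde X=\Sigma_*^{-1/2}X$. For large $n$, $R$ is positive definite for all $|u|\le M$, and $\tilde X$ has rank $p$ by Condition I. Up to a constant,

$$\ell_n(\phi^*+u/\sqrt n)=\tfrac12\log\det R-\tfrac12\log\det(\tilde X^TR\tilde X)-\tfrac12(\xi-h_u)^TR(\xi-h_u).$$

The derivative of $R$ in the direction $v$ is $-RH_vR$. Write $r=R(\xi-h_u)$, and let $\Pi$ be the orthogonal projection onto the column space of $R^{1/2}\tilde X$. Then

$$v^TS_n(u)=-\tfrac12\operatorname{tr}(H_vR)+\tfrac12\operatorname{tr}(\Pi R^{1/2}H_vR^{1/2})+h_v^Tr+\tfrac12r^TH_vr.$$

Substitute $r=\xi-Ry_u$, and use $R=I-RH_u$ in the first trace. This gives the exact identity

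$$v^TS_n(u)=v^TW_n-\Big\{y_v^TRy_u-\tfrac12\operatorname{tr}(H_vRH_u)\Big\}+\tfrac12y_u^TRH_vRy_u+\tfrac12\operatorname{tr}(\Pi R^{1/2}H_vR^{1/2}).\tag{7}$$

As $\Pi$ has rank $p$, the last two terms together are bounded in absolute value by

$$\|H_v\|\big(\|R\|^2|y_u|^2+p\|R\|\big)=o_p(1).$$

Replacing $R$ by $I$ inside the braces costs at most

$$\|R-I\|\big(|y_v||y_u|+\|H_v\|_F\|H_u\|_F\big)=o_p(1).$$

Both bounds are uniform over $|u|\le M$ and $|v|\le1$, so (5) follows from (6).

*The limit law.* For fixed $v$ and large $n$, the Gaussian integral gives

$$\log Ee^{v^TW_n}=\tfrac12h_v^T(I-H_v)^{-1}h_v-\tfrac12\log\det(I-H_v)-\tfrac12\operatorname{tr}H_v.$$

Apply $-\log(1-x)-x=x^2/2+O(|x|^3)$ to the eigenvalues of $H_v$. The right side becomes $\tfrac12v^T\mathcal I_nv+O(\|H_v\|)$, which tends to $\tfrac12v^T\mathcal Iv$. Convergence of moment generating functions on an interval about zero implies convergence in distribution (Curtiss, 1942). Thus $v^TW_n\xrightarrow{d}N(0,v^T\mathcal Iv)$ for every $v$, and the Cramér–Wold device finishes the proof. ∎

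**Proof of Theorem 1.** Let $u(\theta)=\sqrt n\{\phi(\theta)-\phi^*\}$ and $K_M=\{\theta:|u(\theta)|\le M\}$. This set is compact for large $n$.

The leading $s\times s$ block of $D^*$ is positive definite, so the Cholesky algorithm gives the first $s$ columns of $L$ as smooth functions of $\phi$ near $\phi^*$. Hence on $K_M$, for large $n$, these columns and $\beta$ lie within $\kappa M/\sqrt n$ of their true values, where $\kappa$ does not depend on $M$. These columns contain $L_{\mathcal C}$. The penalties on $\beta_{\mathcal B}$ and $L_{\mathcal D}$ are smallest at $\theta^*$.

Let $\rho>0$ be the least eigenvalue of $\mathcal I$. Integrating (5) along the segment from $0$ to $u(\theta)$ gives, uniformly on $|u(\theta)|=M$,

$$n\{Q_n(\theta)-Q_n(\theta^*)\}\le M|W_n|-\tfrac12\rho M^2+(p+q)\kappa MC_n+o_p(1).$$

Given $\epsilon>0$, choose an integer $M$ for which the right side is negative with probability at least $1-\epsilon$ for all large $n$. On that event, the upper semicontinuous function $Q_n$ attains its maximum over $K_M$ at a point with $|u(\theta)|<M$. Such a point is a local maximum.

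Take $\hat\theta$ to be such a point for the least positive integer $M$ that admits one. Then $\hat\theta$ exists with probability tending to one, and $u(\hat\theta)=O_p(1)$. This gives the stated rates. If $\Gamma$ is positive definite, then $s=q$ and they cover all of $\hat\theta$. ∎

**Proof of Theorem 2.** Put $\hat u=u(\hat\theta)$. Since $\phi$ is a polynomial map, $\hat u=J(\theta^*)\sqrt n(\hat\theta-\theta^*)+o_p(1)$. The chain rule and Lemma 1 give

$$G_n:=n^{-1/2}\nabla_\theta\ell_n(\hat\theta)=J(\hat\theta)^TS_n(\hat u)=U_n-\Gamma\sqrt n(\hat\theta-\theta^*)+o_p(1),\tag{8}$$

where $U_n=J(\theta^*)^TW_n\xrightarrow{d}N(0,\Gamma)$. In particular, $G_n=O_p(1)$.

Suppose $\hat\theta$ can be moved both ways along a unit vector $e$ within the parameter space. By local maximality, $e^TG_n$ equals $\sqrt n$ times the derivative of the total penalty along $e$, when that derivative exists. In any case, $|e^TG_n|$ is at most $\sqrt n$ times any local Lipschitz constant of the penalty along $e$.

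*(a), (b).* A nonzero coordinate can be moved both ways. So $\hat\beta_j\ne0$ implies $\sqrt nf_{nj}'(|\hat\beta_j|)\le|G_n|$, and $\hat L_{kj}\ne0$ implies $\sqrt n\,\partial_jg_{nk}\le|G_n|$. The left sides diverge while $G_n=O_p(1)$, so these events have probability tending to zero.

*(c), (d).* Let $\mathcal S=\mathcal A$ in (c) and $\mathcal S=\mathcal E$ in (d). With probability tending to one, every coordinate in $\mathcal S$ can be moved both ways. On the event $\sqrt n|\hat\theta-\theta^*|<M$, the corresponding entries of $G_n$ are then bounded by $\alpha_n(M)$ in (c) and by $\gamma_n(M)$ in (d). As $M$ is arbitrary, $G_{n,\mathcal S}=o_p(1)$.

Each coordinate outside $\mathcal S$ either has no cross term with $\mathcal S$ in $\Gamma$, or equals its true value zero with probability tending to one. The $\mathcal S$-rows of (8) therefore read

$$\Gamma_{\mathcal{SS}}\sqrt n(\hat\theta_{\mathcal S}-\theta_{\mathcal S}^*)=U_{n,\mathcal S}+o_p(1)\xrightarrow{d}N(0,\Gamma_{\mathcal{SS}}).$$

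Multiplying by $(\Gamma_{\mathcal{SS}})^{-1}$ proves both parts. ∎

**Proof of Theorem 3.** Both $\alpha_n(M)$ and $\gamma_n(M)$ are at most $\omega_n^{\max}$, so Theorem 1 applies. For its estimator, $\hat\theta$ and $\hat u$ are $O_p(1)$. Hence $G_n=J(\hat\theta)^TS_n(\hat u)=O_p(1)$.

If $k>s$ and $\hat L_{(k)}\ne0$, this row can be moved both ways along $\hat L_{(k)}/|\hat L_{(k)}|$. The penalty has derivative $\lambda_{2n}w_{nk}^L$ in that direction, so $\omega_n^{\min}\le|G_n|$. The same inequality follows if $\hat\beta_j\ne0$ for some $j\in\mathcal B$. Its probability tends to zero, which proves sparsity. (An infinite weight forces the corresponding estimate to zero directly.)

The last $q-s$ columns of $\hat L$ now vanish with probability tending to one, so $\hat\theta$ is $\sqrt n$-consistent. If $\omega_n^{\max}=o_p(1)$, parts (c) and (d) of Theorem 2 apply. ∎

The remaining arguments are not used in Theorems 1–3.

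**Proof of Corollary 1.** Take $\hat\theta$ from Theorem 1. Only the case $s<q$ needs proof. Let $T$ be the lower right block of $\hat L$ of order $q-s$, and put

$$\delta_n=\max_{k>s}|\hat L_{(k)}|=\max_{k>s}\hat D_{kk}^{1/2}=O_p(n^{-1/4}).$$

Suppose $T\ne0$. Replace $T$ by $tT$ and differentiate at $t=1$. Only the lower right block of $\Psi$ moves, with derivative $2\hat\sigma^2TT^T$. So the derivative of $\ell_n/n$ is at most $2\hat\sigma^2n^{-1/2}|S_n(\hat u)|\,\|T\|_F^2$. The derivative of the penalty is at least $\lambda_{2n}\|T\|_F^2/\delta_n$. The two derivatives are equal, so

$$\lambda_{2n}\le2\hat\sigma^2n^{-1/2}|S_n(\hat u)|\,\delta_n=O_p(n^{-3/4}).$$

Hence $\Pr(T\ne0)\to0$, and $\hat\theta$ is $\sqrt n$-consistent. ∎

**Verification of Example 1.** Suppose $\hat\theta$ is a $\sqrt n$-consistent local maximizer, and let $e$ be the coordinate vector of $\Psi_{22}$. Then $e^T\hat u=\sqrt n\,\hat\sigma^2|\hat L_{(2)}|^2=o_p(1)$.

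By stationarity, $S_n(\hat u)$ is orthogonal to the columns of $J(\hat\theta)$ belonging to $\beta$, $L_{11}$, $L_{21}$ and $\sigma^2$. These columns converge to a basis of $e^\perp$. Thus $S_n(\hat u)=\eta_ne+o_p(1)$, where $\eta_n=e^TS_n(\hat u)$. Increasing $L_{22}$ increases $\Psi_{22}$ alone, so $\eta_n\le0$. Lemma 1 now gives

$$e^T\mathcal I^{-1}W_n=e^T\hat u+\eta_n\,e^T\mathcal I^{-1}e+o_p(1)\le o_p(1).$$

This is impossible, because the left side has a nondegenerate normal limit. ∎

**Verification of Example 3.** Here $\alpha_n(M)\le1$ and $s=q$, so Theorem 1 gives a $\sqrt n$-consistent local maximizer. Put $z_n=\sqrt n(\hat\beta-1)$. Stationarity and (8) give

$$2z_n+\chi(\sqrt n\,z_n)\xrightarrow{d}U\sim N(0,2).$$

If $z_n>1$, the left side exceeds $3$. Hence $\limsup_n\Pr(z_n>1)\le\Pr(U>3)$, whereas (c) would require the larger limit $\Pr(U>2)$. ∎
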